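# Minimizing Convex Functionals over Probability Measures with the Fewest KL Proximal Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Huang and Yang proved that implicit KL proximal descent (IKLPD) minimizes a convex functional of a probability measure at rate $O(1/k)$, and at rate $O(d\log k/k)$ when the minimizer is singular. We determine the best possible rates when each step may move the iterate by at most $\delta$ in KL divergence. Let $D$ be the divergence of a minimizer from the initialization and $\Delta$ the initial error. Under convexity alone, IKLPD with trust-region step sizes has error at most $\Delta(1-k\delta/D)_+^k\le\Delta e^{-k^2\delta/D}$. The first expression is the exact minimax error over all methods, randomized or not, that inspect the functional on $k$ KL balls of radius $\delta$. Under relative strong convexity the algorithm is again exactly minimax, and we compute the number of steps it needs to reach the minimizer. For singular minimizers in dimension $d$, the error decays as $e^{-\gamma k}$, where $\gamma(1-e^{-\gamma})=\delta/d$, and this exponent is optimal for every $d$ and $\delta$. The upper bounds extend to inexact steps.

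## 1 Introduction

Estimating a mixing distribution and computing a posterior both amount to minimizing a convex functional $\mathcal F$ over the set $\mathscr P(\Theta)$ of probability measures on a Borel set $\Theta\subset\mathbb R^d$. For this problem, Yao, Huang and Yang [18] study the implicit KL proximal descent (IKLPD) iteration

$$
\rho_k=\operatorname*{argmin}_{\rho\in\mathscr P(\Theta)}\ \mathcal F(\rho)+\frac1{\tau_k}\mathrm{KL}(\rho\,\|\,\rho_{k-1}).\tag{1}
$$

Let $\rho^*$ be a minimizer and $\mathcal F^*=\mathcal F(\rho^*)$. Throughout, $\Delta>0$ denotes an upper bound on $\mathcal F(\rho_0)-\mathcal F^*$, and $D>0$ an upper bound on $\mathrm{KL}(\rho^*\|\rho_0)$ when this divergence is finite.

The main theorem of [18], Theorem 2 there, bounds the error after $k$ steps by $D/\sum_{\ell\le k}\tau_\ell$. It also gives geometric convergence when $\mathcal F$ is strongly convex relative to KL. For singular $\rho^*$ and a constant step size, their Theorem 3 leads to the rate $O(d\log k/k)$.

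These bounds can be made arbitrarily small by one huge step, but that step is as hard as the original problem. As explained in [18], the subproblem (1) is useful when its solution is close to $\rho_{k-1}$ in KL divergence, and their inner solver fails when the step is too large. We therefore call $\mathrm{KL}(\rho_k\|\rho_{k-1})$ the *movement* of step $k$, and ask how much accuracy $k$ steps of movement at most $\delta$ can achieve. The two applications in [18] illustrate the cases to be covered.

**Example 1 (Non-parametric maximum likelihood estimation).** The NPMLE minimizes
$$\mathcal L_n(\rho)=-\frac1n\sum_{i=1}^n\log\int p(X_i\mid\theta)\,d\rho(\theta).$$
This functional is convex but not strongly convex. Its minimizer is typically discrete, so $\mathrm{KL}(\rho^*\|\rho_0)=\infty$.

**Example 2 (Bayesian computation and entropic regularization).** A posterior $\pi$ minimizes $\mathrm{KL}(\cdot\|\pi)$. More generally, $\mathcal H+\lambda\,\mathrm{KL}(\cdot\|\pi)$ is $\lambda$-strongly convex relative to KL for every convex $\mathcal H$.

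**Our contributions.** We strengthen the main theorem of [18] so that it accounts for movement (Theorem 1). We then choose the step sizes to make each movement equal to $\delta$, and prove that the resulting algorithm is optimal (Theorems 2–5). In the table, the bounds of [18] are evaluated at $\tau_k=\delta/\Delta$, which guarantees movement at most $\delta$.

| Setting | Bound in [18] | This paper | Lower bound for all local methods |
|---|---|---|---|
| Convex | $\Delta D/(k\delta)$ | $\Delta(1-k\delta/D)_+^k$ | Equal, for every $k$ |
| Relatively strongly convex | Geometric decay | Reaches $\rho^*$ in an explicit number of steps | Equal, for every $k$ |
| Singular minimizer | $O(d\log k/k)$ | $O(e^{-\gamma k})$, with $\gamma\ge\sqrt{\delta/d}$ | Same exponent $\gamma$ |

The upper bounds need no smoothness. The lower bounds allow a method to center its KL balls anywhere and to learn the whole functional on each ball. Thus momentum, extrapolation and randomization cannot improve the worst case. We also treat inexact steps without strong convexity (Theorem 6), a case that [18, Theorem 4] does not cover.

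**More related works.** Chizat [5] proves the rate $O(\log k/k)$ for explicit entropic methods on measures, and also analyzes accelerated versions for smooth objectives. We borrow from [5, 18] the device of comparing the iterates with a smoothed minimizer.

Minimization over successive Euclidean balls is analyzed by Carmon et al. [2] and Gruntkowska et al. [7]. The latter also propose a Bregman version, of which our update is the KL case. Written for KL, their telescoping argument gives termination in $\lceil D/\delta\rceil$ steps. Richtárik and Li [15] sharpen the Euclidean objective bounds and iteration counts. Our upper bound for convex $\mathcal F$ with finite $D$ is a KL counterpart of this line of work and uses the same elementary ingredients.

The optimality results have no such counterpart, because the plain Euclidean iteration is suboptimal. It can be accelerated to about $(D/\delta)^{1/3}$ steps, with $D$ and $\delta$ read as squared distances [2]. The same holds on the simplex for $\ell_1$ balls [3], which are larger than KL balls. We show that KL balls admit no acceleration. Aguirre and Ostrovskii [1] prove a non-acceleration result in a different model, that of first-order methods for entropy-smooth functions. Our hard instances follow the pattern of Nemirovski [12], also used in [2]: a maximum of shifted linear functions that are revealed one at a time. What is new is the choice of these functions, which makes the lower bounds exact.

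KL trust regions are used in policy search [14], in training normalizing flows [17], and for Schrödinger bridges [10], where a bound of order $1/k$ is derived. If $\mathcal F$ is linear or equals $\mathrm{KL}(\cdot\|\pi)$, the iterates lie on a tempering path (see [6]), and square-root step counts are familiar from simulated annealing [9, 16]. Our results apply to all convex functionals, whose iterates need not lie in a one-parameter exponential family.

## 2 KL Divergence Gradient Flow and Trust-Region Time Discretization

Let $\mathscr P^r(\Theta)$ be the set of probability measures with a density, and adopt the convention $0\cdot\infty=0$. For $\lambda\ge0$, we call $\mathcal F:\mathscr P(\Theta)\to(-\infty,\infty]$ *$\lambda$-relative strongly convex* if

$$
\mathcal F(\rho^s)+\lambda\big[(1-s)\mathrm{KL}(\rho\|\rho^s)+s\,\mathrm{KL}(\rho'\|\rho^s)\big]\le(1-s)\mathcal F(\rho)+s\mathcal F(\rho')\tag{2}
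$$

for all $\rho,\rho'\in\mathscr P^r(\Theta)$ and $s\in(0,1)$, where $\rho^s=(1-s)\rho+s\rho'$. The case $\lambda=0$ is ordinary convexity.

**Remark 1.** The definition in [18] uses the first variation $\mathcal F'$ and reads
$$\mathcal F(\nu)\ge\mathcal F(\mu)+\int\mathcal F'(\mu)\,d(\nu-\mu)+\lambda\,\mathrm{KL}(\nu\|\mu).$$
Taking $\mu=\rho^s$ and averaging over $\nu\in\{\rho,\rho'\}$ gives (2). Condition (2) does not require differentiability.

The scheme (1) discretizes the flow $\partial_t\log\rho_t=-\mathcal F'(\rho_t)+\int\mathcal F'(\rho_t)\,d\rho_t$. A formal calculation, not used in the proofs, suggests how to place the time steps. Let $x_t=\mathrm{KL}(\rho^*\|\rho_t)$ and $y_t=\mathcal F(\rho_t)-\mathcal F^*$, and let $v_t^2=\mathrm{Var}_{\rho_t}(\mathcal F'(\rho_t))$ be the squared Fisher–Rao speed. Then $-\dot x_t\ge y_t$ and $-\dot y_t=v_t^2$, so $v_t^2\le\dot x_t\dot y_t/y_t$. The Cauchy–Schwarz inequality gives

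$$
y_t\le y_0\exp\Big(-\frac1D\Big(\int_0^tv_s\,ds\Big)^2\Big).
$$

The error is thus governed by the distance travelled, which suggests steps of equal length. Given $\delta>0$, *trust-region IKLPD* is the iteration

$$
\rho_k\in\operatorname*{argmin}_{\rho\in\mathcal B(\rho_{k-1})}\mathcal F(\rho),\qquad\mathcal B(\mu):=\{\rho:\mathrm{KL}(\rho\|\mu)\le\delta\}.\tag{3}
$$

By Lemma A3, each such step is either a step (1) with movement exactly $\delta$, or it minimizes $\mathcal F$ among all measures of finite divergence from $\rho_{k-1}$. The rule requires no knowledge of $\lambda$, $D$, $\Delta$ or the number of steps.

## 3 Theoretical Results

We give the upper bounds first, then the matching lower bounds, and finally the extension to inexact steps. All proofs are in Appendix C.

### 3.1 Convergence of IKLPD

**Assumption 1 (Well-posedness).** $\mathcal F$ is lower semicontinuous in total variation and has a minimizer $\rho^*$. Also, $\rho_0\in\mathscr P^r(\Theta)$ and $\mathcal F(\rho_0)<\infty$.

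**Assumption 2 (Relative strong convexity).** $\mathcal F$ satisfies (2) with some $\lambda\ge0$.

Under these assumptions the iterates (1) and (3) exist (Appendix A). Given step sizes $\tau_\ell>0$, set $A_0=1$, $S_0=0$ and

$$
A_\ell=(1+\lambda\tau_\ell)A_{\ell-1},\qquad S_\ell=S_{\ell-1}+\tau_\ell A_{\ell-1}.\tag{4}
$$

Thus $S_\ell=\tau_1+\dots+\tau_\ell$ if $\lambda=0$, and $S_\ell=(A_\ell-1)/\lambda$ otherwise.

**Theorem 1.** *Under Assumptions 1 and 2, run (1) with arbitrary step sizes. Put $\delta_\ell=\mathrm{KL}(\rho_\ell\|\rho_{\ell-1})$ and $\Lambda_k=\sum_{\ell\le k}\sqrt{\delta_\ell}$. Let $\rho$ satisfy $\mathcal F(\rho)<\infty$ and $0<D_\rho:=\mathrm{KL}(\rho\|\rho_0)<\infty$.*

*(1) We have*
$$
A_k\,\mathrm{KL}(\rho\|\rho_k)+S_k\big[\mathcal F(\rho_k)-\mathcal F(\rho)\big]+\sum_{\ell=1}^k\frac{S_\ell}{\tau_\ell}\delta_\ell\le D_\rho.
$$

*(2) If $\mathcal F(\rho_k)\ge\mathcal F(\rho)$, then $\Lambda_k^2\le kD_\rho$ and*
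$$
\mathcal F(\rho_k)-\mathcal F(\rho)+\lambda\,\mathrm{KL}(\rho\|\rho_k)\le\big[\mathcal F(\rho_0)-\mathcal F(\rho)+\lambda D_\rho\big]\Big(1-\frac{\Lambda_k^2}{kD_\rho}\Big)^k.
$$

**Remark 2.** Part (1) is a Lyapunov estimate of classical type [4, 8, 11]. Taking $\rho=\rho^*$ and dropping nonnegative terms recovers both parts of [18, Theorem 2].

In terms of step sizes alone, the bound $D/S_k$ cannot be improved by any constant factor. To see this, let $\lambda=0$, take a set $E$ with $\rho_0(E)=e^{-D}$, and let $\mathcal F(\rho)=(D-\sqrt D)\rho(E^c)/S_k$. Then $\rho_k(E)/\rho_k(E^c)=e^{-\sqrt D}/(1-e^{-D})$, so the error is $(1-o(1))D/S_k$ as $D\to\infty$. The gains below come from the movement terms.

Let $\mathscr C(\lambda,D,\Delta)$ be the class of functionals that satisfy Assumptions 1 and 2, have $\mathcal F(\rho_0)-\mathcal F^*\le\Delta$, and have a minimizer with $\mathrm{KL}(\rho^*\|\rho_0)\le D$. Define

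$$
\mathcal E_k:=\sup_{\tau_1,\dots,\tau_k>0}\Big[\min\Big\{\Delta-\delta\sum_{\ell=1}^k\frac1{\tau_\ell},\ \ \frac1{S_k}\Big(D-\delta\sum_{\ell=1}^k\frac{S_\ell}{\tau_\ell}\Big)\Big\}\Big]_+.\tag{5}
$$

**Theorem 2.** *For every $\mathcal F\in\mathscr C(\lambda,D,\Delta)$ and $k\ge1$, trust-region IKLPD satisfies*
$$
\mathcal F(\rho_k)-\mathcal F^*\le\mathcal E_k\le\Delta\Big(1-\frac{k\delta}D\Big)_+^k\le\Delta e^{-k^2\delta/D}.
$$

*(1) If $\lambda=0$, then $\mathcal E_k=\Delta(1-k\delta/D)_+^k$.*

*(2) If $\lambda>0$, then $\mathcal E_k=0$ if and only if*
$$
D+q^k\frac\Delta\lambda\le k\delta\,(1+q+\dots+q^{k-1})\quad\text{for some }q\ge0.\tag{6}
$$
*In that case $\rho_k=\rho^*$. In particular, this holds whenever*
$$
k\ge\sqrt{\frac D\delta\Big(1+2\log\Big(1+\frac\Delta{\lambda D}\Big)\Big)}.
$$

**Remark 3.** To reduce the error by a factor $\varepsilon$, it suffices to take $\lceil\sqrt{(D/\delta)\log(1/\varepsilon)}\,\rceil$ steps. The bound of [18] with $\tau_k=\delta/\Delta$ asks for $D/(\delta\varepsilon)$ steps, and the termination bound in the style of [7] asks for $D/\delta$.

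For singular minimizers, we replace the finiteness of $D$ by a bound on the cost of smoothing $\rho^*$.

**Assumption 3 (Smoothing cost).** There are $m>0$ and $b,c\ge0$ such that, for each $s\in(0,1]$, some $\rho^{(s)}$ satisfies
$$
\mathrm{KL}(\rho^{(s)}\|\rho_0)\le m\log(1/s)+b,\qquad\mathcal F(\rho^{(s)})-\mathcal F^*\le cs.
$$

In the cases treated in [18], this follows from their condition

$$
\mathcal F(\rho)-\mathcal F^*\le L\,W_1(\rho,\rho^*)\quad\text{for all }\rho.\tag{7}
$$

Appendix C.8 verifies the following values. In cases (b)–(d), $\Theta=\mathbb R^d$ and $\rho_0=\mathcal N(0,\beta^2I_d)$.

| Case | $m$ | $b$ | $c$ |
|---|---|---|---|
| (a) (7) holds; $\rho_0$ is uniform on a convex body $\Theta$ | $d$ | $0$ | $L\operatorname{diam}\Theta$ |
| (b) (7) holds; $\rho^*$ has second moment $M_2<\infty$ | $d$ | $M_2/(2\beta^2)$ | $L\beta\sqrt d$ |
| (c) (7) holds; $\rho^*$ is a law $\nu$ on $\mathbb R^{d'}\times\{0\}$, $d'<d$ | $d-d'$ | $\mathrm{KL}(\nu\Vert\mathcal N(0,\beta^2I_{d'}))$, if finite | $L\beta\sqrt{d-d'}$ |
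| (d) NPMLE with $p(\cdot\mid\theta)=\mathcal N(\theta,I_d)$ | $d/2$ | $\max_i\Vert X_i\Vert^2/(2\beta^2)$ | $d\beta^2/2$ |

**Theorem 3.** *Under Assumptions 1–3, let $\gamma>0$ be the solution of $\gamma(1-e^{-\gamma})=\delta/m$. Then $\gamma\ge\max\{\sqrt{\delta/m},\,\delta/m\}$, and trust-region IKLPD satisfies*
$$
\mathcal F(\rho_k)-\mathcal F^*\le(c+\Delta)\,e^{b/m}\,e^{-\gamma k}\qquad\text{for all }k\ge1.
$$

**Remark 4.** The convergence is linear even when $\lambda=0$ and every iterate is singular with respect to $\rho^*$. Each additional digit of accuracy in the bound costs $O(\sqrt{m/\delta})$ steps. For the Gaussian NPMLE, $\gamma\ge\sqrt{2\delta/d}$ for every data set, with no uniqueness or non-degeneracy assumption.

### 3.2 Optimality of Trust-Region IKLPD

A *$\delta$-local method with $k$ rounds* knows $\rho_0$ and the class of functionals. In round $\ell$ it selects any $\mu_\ell\in\mathscr P(\Theta)$. It is then given the value of $\mathcal F$ at every point of $\mathcal B(\mu_\ell)$, together with the first variation at those points where one exists. After $k$ rounds it outputs any $\widehat\rho\in\mathscr P(\Theta)$. Its decisions are arbitrary functions of the previous answers and of a random seed, measurable in the seed.

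The iteration (3) is such a method. So is any scheme that takes proximal steps of movement at most $\delta$ from extrapolated centers.

**Theorem 4.** *Fix $\rho_0\in\mathscr P^r(\Theta)$, $\lambda\ge0$, $D,\Delta,\delta>0$ and $k\ge1$. Let $0<\epsilon<\mathcal E_k$ and $\alpha\in(0,1)$. For every $\delta$-local method with $k$ rounds, there is $\mathcal F\in\mathscr C(\lambda,D,\Delta)$ such that*
$$
\mathbb P\big(\mathcal F(\widehat\rho)-\mathcal F^*\ge\epsilon\big)\ge1-\alpha.
$$
*One can take $\mathcal F=\lambda\,\mathrm{KL}(\cdot\|\rho_0)+\mathcal G$, where $\mathcal G$ is convex and has a bounded first variation everywhere.*

Theorems 2 and 4 show that $\mathcal E_k$ is the exact minimax error, and that the single algorithm (3) attains it for all $k,\lambda,D,\Delta$. For $\lambda>0$, some local method solves every problem in the class exactly in $k$ rounds if and only if (6) holds.

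**Theorem 5.** *Let $\rho_0$ be uniform on $\Theta=[0,1]^d$, and let $\gamma>0$ solve $\gamma(1-e^{-\gamma})=\delta/d$. There is $C=C(d,\delta)$ with the following property. For every $k\ge2$ and every $\delta$-local method with $k$ rounds, there is a convex functional $\mathcal F$ that is $1$-Lipschitz in $W_1$, has only finitely supported minimizers, and satisfies*
$$
\mathbb P\Big(\mathcal F(\widehat\rho)-\mathcal F^*\ge e^{-\gamma k-C\sqrt{k\log k}}\Big)\ge1-\frac1k.
$$

**Remark 5.** On this class, Theorem 3 and case (a) give the upper bound $2\sqrt d\,e^{-\gamma k}$. The minimax error is therefore $e^{-(\gamma+o(1))k}$ for every fixed $d$ and $\delta$.

### 3.3 Convergence of Inexact IKLPD

**Assumption 4 (Bounded residuals).** Starting from $\rho_0^{\rm err}=\rho_0$, each $\rho_\ell^{\rm err}$ minimizes
$$\mathcal F(\rho)+\tau_\ell^{-1}\mathrm{KL}(\rho\|\rho_{\ell-1}^{\rm err})-\int r_\ell\,d\rho$$
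for some bounded measurable function $r_\ell$.

In the differentiable case, $r_\ell$ is the residual $\mathcal F'(\rho_\ell^{\rm err})+\tau_\ell^{-1}\log(\rho_\ell^{\rm err}/\rho_{\ell-1}^{\rm err})$ used in [18]. Write $\operatorname{Osc}(r)=\sup r-\inf r$.

**Theorem 6.** *Under Assumptions 1, 2 and 4, put*
$$
\delta_\ell:=\mathrm{KL}(\rho_\ell^{\rm err}\|\rho_{\ell-1}^{\rm err})-\tau_\ell\operatorname{Osc}(r_\ell).
$$

*(1) If $\delta_\ell\ge0$ for all $\ell\le k$, then Theorem 1 holds for $\rho_k^{\rm err}$ with these $\delta_\ell$.*

*(2) If $\delta_\ell\ge\delta$ for all $\ell\le k$, then the error bounds of Theorems 2 and 3 hold for $\rho_k^{\rm err}$, under their respective hypotheses on $\mathcal F$.*

**Remark 6.** For example, it is enough that each step moves by at least $2\delta$ and has $\operatorname{Osc}(r_\ell)\le\delta/\tau_\ell$. The errors then do not accumulate, even when $\lambda=0$.

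## 4 Computation via Step Size Selection

Any solver for (1), such as the normalizing flows of [18], can be combined with a scalar search over $\tau_k$. The movement is nondecreasing in $\tau_k$, as one sees by adding the optimality inequalities for two step sizes. Doubling and bisection therefore apply, and by Theorem 6 the movement only needs to be located within a constant factor. If it stays below $\delta$ up to a very large step size $\tau$, that step is itself local, and Theorem 1(1) bounds its error by $D/\tau$.

No search is needed if $D$ and $\Delta$ are known and only the average movement matters. Fix $k<2D/\delta$ and put
$$q=1-\frac{k\delta}{2D},\qquad T_\ell=\frac D\Delta\,q^{-\ell},\qquad\tau_\ell=T_\ell-T_{\ell-1}.$$
Apply Lemma A2(a) with $\lambda=0$ and $\rho=\rho^*$, and add $T_0$ times its first inequality to its second. This gives
$$
T_k\big[\mathcal F(\rho_k)-\mathcal F^*\big]+\frac1{1-q}\sum_{\ell\le k}\delta_\ell\le2D.
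$$
Hence the average movement is at most $\delta$, and the error is at most $2\Delta e^{-k^2\delta/(2D)}$.

## References

[1] J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.

[2] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. arXiv:2003.08078, 2020.

[3] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. arXiv:2311.10886, 2023.

[4] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3, 1993.

[5] L. Chizat. Convergence rates of gradient methods for convex optimization in the space of measures. arXiv:2105.08368, 2021.

[6] N. Chopin, F. R. Crucinio and A. Korba. A connection between tempering and entropic mirror descent. arXiv:2310.11914, 2023.

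[7] K. Gruntkowska, H. Li, A. Rane and P. Richtárik. The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications. arXiv:2502.02002, 2025.

[8] O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.* 29, 1991.

[9] A. T. Kalai and S. Vempala. Simulated annealing for convex optimization. *Math. Oper. Res.* 31, 2006.

[10] T. Koshizuka, D. Blessing, M. Zimmer, S. Pokutta and L. Richter. A trust region approach for learning Schrödinger bridges. arXiv:2611.11649, 2026.

[11] H. Lu, R. M. Freund and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.* 28, 2018.

[12] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.

[13] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103, 2005.

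[14] J. Peters, K. Mülling and Y. Altün. Relative entropy policy search. *AAAI*, 2010.

[15] P. Richtárik and H. Li. A sharper theory of ball-proximal optimization: convergence and radius selection. arXiv:2609.35147, 2026.

[16] D. Štefankovič, S. Vempala and E. Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. *J. ACM* 56, 2009.

[17] C. von Klitzing et al. Learning Boltzmann generators via constrained mass transport. arXiv:2510.18460, 2025.

[18] R. Yao, L. Huang and Y. Yang. Minimizing convex functionals over space of probability measures via KL divergence gradient flow. arXiv:2311.00894, 2023.

# Appendix

## A Background and Facts

**KL divergence.** We use three standard facts.

1. KL is jointly convex, and jointly lower semicontinuous in total variation.
2. For each $\mu$, the functional $\mathrm{KL}(\cdot\|\mu)$ satisfies (2) with $\lambda=1$, with equality.
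3. For bounded measurable $\phi$, the Donsker–Varadhan inequality holds:

$$
\int\phi\,d\rho\le\mathrm{KL}(\rho\|\mu)+\log\int e^\phi\,d\mu.\tag{A.1}
$$

**Existence of the iterates.** Let $\mu\in\mathscr P^r(\Theta)$ with $\mathcal F(\mu)<\infty$. The densities of the measures in a KL ball around $\mu$ form a closed, convex, uniformly integrable subset of $L^1(\mu)$. This set is weakly compact by the Dunford–Pettis theorem. On it, $\mathcal F$ and $\mathrm{KL}(\cdot\|\mu)$ are convex and norm lower semicontinuous, hence weakly lower semicontinuous. So (3) has a solution. The same holds for (1), which may be restricted to the ball of radius $\tau_k(\mathcal F(\mu)-\mathcal F^*)$. In both cases the new iterate has a density, and the value of $\mathcal F$ does not increase.

**A smooth maximum.** For $\eta>0$ and a vector $z$ of any length, define, following [13],

$$
\Psi(z)=\max_p\Big\{\langle p,z\rangle+\frac\eta2\big(1-\|p\|^2\big)\Big\},
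$$

where $p$ ranges over probability vectors. The function $\Psi$ is convex and continuously differentiable, and its gradient is the unique maximizer $p$. In particular, it is $1$-Lipschitz in the supremum norm. Also,
$$\max_iz_i\le\Psi(z)\le\max_iz_i+\eta/2,$$
and $\Psi(z)=z$ for scalar $z$.

If $p_j>0$, optimality gives $z_j-\eta p_j\ge z_i-\eta p_i$ for all $i$, and hence $z_i-z_j<\eta$. This proves the following *deletion property*: coordinates with $z_j\le\max_iz_i-\eta$ have weight zero, and deleting them changes neither $\Psi$ nor the other weights.

## B Concluding Discussion

When locality is measured by KL divergence, greedy minimization over successive balls is exactly minimax, and it converges linearly with the optimal exponent when the minimizer is singular. These results count outer steps. As in [18], they do not bound the cost of solving a subproblem. The hard functionals depend on $k$, as is usual for minimax bounds, and particular problems such as the NPMLE may converge faster. It remains open whether the term $\sqrt{k\log k}$ in Theorem 5 can be reduced.

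## C Proofs of Theoretical Results

### C.1 Proof of Theorem 1

We use the following form of the three-point inequality of [4]. It is proved in Appendix C.7.

**Lemma A1.** *Let $\mathcal F$ satisfy (2), let $\mu\in\mathscr P^r(\Theta)$ with $\mathcal F(\mu)<\infty$, and let $\rho^+$ minimize $\mathcal F+\tau^{-1}\mathrm{KL}(\cdot\|\mu)$. If $\mathcal F(\rho)$ and $\mathrm{KL}(\rho\|\mu)$ are finite, then*
$$
\tau\big[\mathcal F(\rho^+)-\mathcal F(\rho)\big]+\mathrm{KL}(\rho^+\|\mu)+(1+\lambda\tau)\mathrm{KL}(\rho\|\rho^+)\le\mathrm{KL}(\rho\|\mu).
$$

Put $x_\ell=\mathrm{KL}(\rho\|\rho_\ell)$ and $y_\ell=\mathcal F(\rho_\ell)-\mathcal F(\rho)$. Apply the lemma to step $\ell$ twice, with the comparison measures $\rho$ and $\rho_{\ell-1}$. By induction every $x_\ell$ is finite, and

$$
x_{\ell-1}\ge(1+\lambda\tau_\ell)x_\ell+\tau_\ell y_\ell+\delta_\ell,\qquad y_{\ell-1}\ge y_\ell+\frac{\delta_\ell}{\tau_\ell}.\tag{C.1}
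$$

Theorem 1 now follows from the next lemma.

**Lemma A2.** *Let numbers $x_\ell\ge0$, $y_\ell\in\mathbb R$, $\tau_\ell>0$ and $\delta_\ell\ge0$ satisfy (C.1) for $1\le\ell\le k$.*

*(a) We have*
$$
y_k+\sum_{\ell\le k}\frac{\delta_\ell}{\tau_\ell}\le y_0,\qquad A_kx_k+S_ky_k+\sum_{\ell\le k}\frac{S_\ell}{\tau_\ell}\delta_\ell\le x_0.
$$
*Both are equalities if all the relations in (C.1) are equalities.*

*(b) If $y_k\ge0$ and $x_0>0$, then $\Lambda_k^2\le kx_0$ and*
$$y_k+\lambda x_k\le(y_0+\lambda x_0)\Big(1-\frac{\Lambda_k^2}{kx_0}\Big)^k.$$

*Proof.* (a) Summing the second relation in (C.1) gives the first claim. For the other, multiply the two relations by $A_{\ell-1}$ and $S_{\ell-1}$ respectively, and add. By (4),
$$
A_{\ell-1}x_{\ell-1}+S_{\ell-1}y_{\ell-1}\ge A_\ell x_\ell+S_\ell y_\ell+\frac{S_\ell}{\tau_\ell}\delta_\ell.
$$
Now sum over $\ell$.

(b) Put $w_\ell=y_\ell+\lambda x_\ell$ and $a_\ell=x_{\ell-1}-x_\ell$. Since $y_\ell\ge y_k\ge0$, we have $w_\ell\ge0$. By (C.1),
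$$a_\ell\ge\tau_\ell w_\ell+\delta_\ell\ge\delta_\ell,\qquad w_{\ell-1}\ge w_\ell+\delta_\ell/\tau_\ell.$$
Let $u_\ell=\delta_\ell/a_\ell\in[0,1]$, with $u_\ell=0$ if $\delta_\ell=0$. When $\delta_\ell>0$,
$$
\frac{w_\ell}{w_{\ell-1}}\le\frac{\tau_\ell w_\ell}{\tau_\ell w_\ell+\delta_\ell}=1-\frac{\delta_\ell}{\tau_\ell w_\ell+\delta_\ell}\le1-u_\ell.
$$
The bound $w_\ell\le(1-u_\ell)w_{\ell-1}$ also holds when $\delta_\ell=0$. With $\bar u=k^{-1}\sum_\ell u_\ell$, the AM–GM inequality gives $w_k\le w_0(1-\bar u)^k$. Finally, by the Cauchy–Schwarz inequality,
$$\Lambda_k^2=\Big(\sum_\ell\sqrt{u_\ell a_\ell}\Big)^2\le k\bar u\,x_0\le kx_0.\qquad\blacksquare$$

Because $x_\ell\ge0$, any solution of (C.1) also solves it with $\lambda$ replaced by $0$. We use this below.

### C.2 Proof of Theorem 2

The next lemma is also proved in Appendix C.7.

**Lemma A3.** *Under Assumptions 1 and 2, each step $\ell$ of (3) satisfies one of the following:*

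*(i) it is a step (1) for some $\tau_\ell\in(0,\infty)$, and its movement equals $\delta$;*

*(ii) $\mathcal F(\rho_\ell)\le\mathcal F(\rho)$ whenever $\mathrm{KL}(\rho\|\rho_{\ell-1})<\infty$.*

*If $\mathcal F(\rho_k)>\mathcal F(\rho)$ for some $\rho$ with $\mathrm{KL}(\rho\|\rho_0)<\infty$, then the first $k$ steps all satisfy (i).*

Call $(\epsilon,\tau_1,\dots,\tau_k)$ *admissible* if all its entries are positive and

$$
\epsilon+\delta\sum_{\ell\le k}\frac1{\tau_\ell}\le\Delta,\qquad S_k\epsilon+\delta\sum_{\ell\le k}\frac{S_\ell}{\tau_\ell}\le D.\tag{C.2}
$$

By (5), $\mathcal E_k$ is the supremum of the admissible values of $\epsilon$, or zero if there are none.

**The error bound.** Suppose $\epsilon:=\mathcal F(\rho_k)-\mathcal F^*>0$. By Lemma A3, (C.1) holds with $\rho=\rho^*$ and $\delta_\ell=\delta$. Lemma A2(a) then gives (C.2), so $\epsilon\le\mathcal E_k$.

Next, take any admissible tuple. Set $x_k=0$ and $y_k=\epsilon$, and define the earlier terms by equality in (C.1) with $\delta_\ell=\delta$. Lemma A2(a) gives $0<x_0\le D$ and $y_0\le\Delta$. Lemma A2(b) with $\lambda=0$ gives $k\delta\le D$ and $\epsilon\le\Delta(1-k\delta/D)^k$. This proves the upper bound on $\mathcal E_k$.

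**Case 1: $\lambda=0$.** We may assume $q:=1-k\delta/D>0$. The choices
$$
y_\ell=\Delta q^\ell,\qquad x_\ell=D(1-\ell/k),\qquad\tau_\ell=\frac D{k\,y_{\ell-1}}
$$
give equality in (C.1) with $\delta_\ell=\delta$. By Lemma A2(a), $\epsilon=\Delta q^k$ is admissible.

**Case 2: $\lambda>0$.** Put $t_\ell=1/A_\ell$ and $h_\ell=t_{\ell-1}-t_\ell=\lambda\tau_\ell t_\ell$. As the step sizes vary, $(h_1,\dots,h_k,t_k)$ ranges over all positive vectors with sum one. Moreover,
$$
\frac{S_\ell}{\tau_\ell}=\frac{1-t_\ell}{h_\ell},\qquad\frac1{\tau_\ell}=\frac{\lambda t_\ell}{h_\ell}.
$$
Define
$$P(h)=\sum_{1\le i\le\ell\le k}\frac{h_i}{h_\ell},\qquad Q(h)=\sum_{1\le\ell<i\le k}\frac{h_i}{h_\ell}.$$
Then $\sum_\ell S_\ell/\tau_\ell=P(h)$ and $\sum_\ell1/\tau_\ell=\lambda Q(h)+\lambda t_k\sum_\ell1/h_\ell$. Both $P$ and $Q$ are invariant under scaling of $h$, and $t_k$ can be arbitrarily small. Hence $\mathcal E_k>0$ if and only if

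$$
\delta P(h)<D\quad\text{and}\quad\delta Q(h)<\Delta/\lambda\qquad\text{for some }h\in(0,\infty)^k.\tag{C.3}
$$

For $q>0$, extend $h$ by $h_{i-k}=q^kh_i$ for $1\le i\le k$. Then $\prod_{\ell=1}^kh_{\ell-j}/h_\ell=q^{kj}$ for $0\le j<k$, so the AM–GM inequality gives

$$
P(h)+q^kQ(h)=\sum_{j=0}^{k-1}\sum_{\ell=1}^k\frac{h_{\ell-j}}{h_\ell}\ge k\sum_{j=0}^{k-1}q^j.\tag{C.4}
$$

Equality holds for $h_\ell=q^{-\ell}$. The bound also holds at $q=0$, since $P\ge k$. Therefore (C.3) rules out (6).

Conversely, suppose that (6) fails. Taking $q=0$ gives $D>k\delta$. If $k=1$, then $P=1$ and $Q=0$, so (C.3) holds. If $k\ge2$, take $h_\ell=q^{-\ell}$. Then $P(h)=\sum_{j<k}(k-j)q^j$ increases strictly from $k$ to $\infty$ with $q$, so we can choose $q>0$ with $\delta P(h)=D$. Equality in (C.4) and the failure of (6) give $\delta Q(h)<\Delta/\lambda$. Decreasing $q$ slightly yields (C.3).

If $\mathcal E_k=0$, then $\rho_k$ is a minimizer, and applying (2) to $\rho_k$ and $\rho^*$ shows that they are equal.

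For the explicit bound, let $\kappa=\Delta/(\lambda D)$, $u=\log(1+\kappa)$ and $q=e^{-u/k}$. The left side of (6) equals $D(1+2\kappa)/(1+\kappa)$. Since $1-q\le u/k$, the right side is at least $k^2\delta\kappa/((1+\kappa)u)$. So (6) holds if $k^2\delta\ge D(2u+u/\kappa)$, and it remains to note that $u\le\kappa$. ∎

### C.3 Proof of Theorem 3

The lower bounds on $\gamma$ follow from $1-e^{-\gamma}\le\min\{\gamma,1\}$. Put $s=e^{b/m-\gamma k}$. We must show that $\mathcal F(\rho_k)-\mathcal F^*\le(c+\Delta)s$. If $s\ge1$, this follows from $\mathcal F(\rho_k)\le\mathcal F(\rho_0)$.

Otherwise let $\rho=\rho^{(s)}$, so that $D_\rho\le m\gamma k$ and $\mathcal F(\rho)\le\mathcal F^*+cs$. We may assume $\mathcal F(\rho_k)>\mathcal F(\rho)$. Then $\rho\ne\rho_0$, and by Lemma A3 the first $k$ steps are IKLPD steps of movement $\delta$. Theorem 1(2) with $\lambda=0$ gives
$$
\mathcal F(\rho_k)-\mathcal F(\rho)\le\Delta\Big(1-\frac{k\delta}{D_\rho}\Big)^k\le\Delta\Big(1-\frac\delta{m\gamma}\Big)^k=\Delta e^{-\gamma k}\le\Delta s.\qquad\blacksquare
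$$

### C.4 Proof of Theorem 4

Both lower bounds use one construction, in which each round reveals at most one new linear piece of the functional. Its ingredients are as follows.

- Independent random variables $\omega_1,\dots,\omega_{k+1}$, each taking finitely many values. Write $\omega$ for the whole vector.
- Bounded measurable functions $\phi_\ell\ge0$, with $\phi_\ell$ determined by $\omega_\ell$, and a number $\zeta$ such that $\mathbb E\,e^{\phi_\ell(\theta)}\le1+\zeta$ for all $\theta\in\Theta$ and $\ell\le k+1$.
- Positive constants $y_0,\dots,y_k$, $\tau_1,\dots,\tau_{k+1}$, $\sigma$ and $\eta$ such that
$$\tau_\ell(y_{\ell-1}-y_\ell)=\delta+2\sigma\quad\text{and}\quad\eta\le\sigma/\tau_\ell\qquad(1\le\ell\le k).$$
- A bounded measurable function $V_{k+2}$, determined by $\omega$, with $V_{k+2}\le y_k-\lambda\sum_{i\le k}\phi_i$.

Define
$$
V_\ell=y_{\ell-1}-\frac{\phi_\ell}{\tau_\ell}-\lambda\sum_{i\le\ell}\phi_i\qquad(1\le\ell\le k+1).
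$$
With $z_\ell(\rho)=\int V_\ell\,d\rho$, set
$$
\mathcal F_\omega(\rho)=\lambda\,\mathrm{KL}(\rho\|\rho_0)+\Psi\big(z_1(\rho),\dots,z_{k+2}(\rho)\big),\qquad Z=\int e^{\phi_1+\dots+\phi_{k+1}}\,d\rho_0.
$$
The functional $\mathcal F_\omega$ is lower semicontinuous in total variation and satisfies (2). Its second term is convex and has the bounded first variation $\sum_\ell p_\ell V_\ell$, where $p=\nabla\Psi$.

**Lemma A4.** *For every $\delta$-local method with $k$ rounds, there is a value of $\omega$ such that, with probability at least $1-(k+1)\zeta/\sigma$, the output on $\mathcal F_\omega$ satisfies*
$$
\mathcal F_\omega(\widehat\rho)\ge y_k-\frac\sigma{\tau_{k+1}}-\lambda\log Z.
$$

*Proof.* Fix the seed. Consider an auxiliary run in which round $\ell$ is answered using the truncated functional $\lambda\,\mathrm{KL}(\cdot\|\rho_0)+\Psi(z_1,\dots,z_\ell)$. If the method is undefined on some sequence of answers, let it choose $\rho_0$. Write $\mu_1,\dots,\mu_k$ for the centers in this run and $\mu_{k+1}$ for its output.

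Each $\mu_\ell$ depends only on $\omega_1,\dots,\omega_{\ell-1}$, so $\mathbb E\int(e^{\phi_\ell}-1)\,d\mu_\ell\le\zeta$. By Markov's inequality and a union bound, the event

$$
\int(e^{\phi_\ell}-1)\,d\mu_\ell\le\sigma\qquad\text{for all }\ell\le k+1\tag{C.5}
$$

has probability at least $1-(k+1)\zeta/\sigma$ over $\omega$.

Assume (C.5), and let $\ell\le k$ and $\rho\in\mathcal B(\mu_\ell)$. By (A.1), $\int\phi_\ell\,d\rho\le\delta+\sigma$. For every $j>\ell$ we have $V_j\le y_\ell-\lambda\sum_{i\le\ell}\phi_i$. Therefore
$$
z_\ell(\rho)-z_j(\rho)\ge y_{\ell-1}-y_\ell-\frac{\delta+\sigma}{\tau_\ell}=\frac\sigma{\tau_\ell}\ge\eta.
$$
By the deletion property, $\mathcal F_\omega$ and the truncated functional have the same values and first variations on $\mathcal B(\mu_\ell)$. By induction on $\ell$, the true run coincides with the auxiliary run, so $\widehat\rho=\mu_{k+1}$.

Now (C.5) gives $\int\phi_{k+1}\,d\widehat\rho\le\sigma$. Using $\Psi\ge z_{k+1}$ and then (A.1),
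$$
\mathcal F_\omega(\widehat\rho)\ge y_k-\frac\sigma{\tau_{k+1}}+\lambda\Big[\mathrm{KL}(\widehat\rho\|\rho_0)-\int\sum_{i\le k+1}\phi_i\,d\widehat\rho\Big]\ge y_k-\frac\sigma{\tau_{k+1}}-\lambda\log Z.
$$
The probability bound over $\omega$ holds for every seed. Averaging over the seed shows that some value of $\omega$ has the stated property. ∎

**Step 1: the constants.** Since $\epsilon<\mathcal E_k$, there are $\tau_1,\dots,\tau_k>0$ and $y_k>\epsilon$ such that both inequalities in (C.2) are strict with $y_k$ in place of $\epsilon$. For small $t>0$, put
$$\tau_{k+1}=t,\qquad\sigma=t^2,\qquad\eta=\sigma/\max_{\ell\le k}\tau_\ell,\qquad x_{k+1}=0.$$
Define, going backwards,
$$
y_{\ell-1}=y_\ell+\frac{\delta+2\sigma}{\tau_\ell}\quad(\ell\le k),\qquad x_{\ell-1}=(1+\lambda\tau_\ell)x_\ell+\tau_\ell(y_{\ell-1}+\eta)\quad(\ell\le k+1).
$$
As $t\to0$, we have $x_k\to0$, and for $\ell\le k$ these recursions tend to the equality case of (C.1) with $\delta_\ell=\delta$. By Lemma A2(a), the limits of $x_0$ and $y_0$ are strictly below $D$ and $\Delta$ respectively. Fix $t$ so small that
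$$
x_0\le D,\qquad y_0+\eta/2\le\Delta,\qquad y_k-2t\ge\epsilon.
$$
Put $a_\ell=x_{\ell-1}-x_\ell=\tau_\ell(\lambda x_\ell+y_{\ell-1}+\eta)>0$ for $\ell\le k+1$.

**Step 2: the functions $\phi_\ell$.** We use large multiples of indicators of very rare sets. For such a function, raising the mean to $a$ costs almost exactly $a$ in KL divergence, so (A.1) loses almost nothing.

Since $\rho_0$ has no atoms, for each integer $M\ge2$ there is a measurable map $U:\Theta\to\{1,\dots,M\}^{k+1}$ whose law under $\rho_0$ is uniform. Let $\omega_\ell$ be uniform on $\{1,\dots,M\}$, and let $\phi_\ell=B_\ell\mathbf 1\{U_\ell=\omega_\ell\}$. Here $B_\ell>0$ is the unique solution of
$$
B_\ell\,\frac{e^{B_\ell}}{M-1+e^{B_\ell}}=a_\ell.
$$
As $M\to\infty$, this equation forces $B_\ell\to\infty$. The fraction then tends to zero, so $\zeta:=\max_\ell e^{B_\ell}/M\to0$. We have $\mathbb E\,e^{\phi_\ell(\theta)}\le1+\zeta$ and $1\le Z\le(1+\zeta)^{k+1}$. Fix $M$ so large that
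$$\lambda\log Z\le t,\qquad(k+1)\zeta/\sigma\le\alpha.$$

**Step 3: the minimizer.** Define
$$
d\rho^*=Z^{-1}e^{\phi_1+\dots+\phi_{k+1}}\,d\rho_0,\qquad V_{k+2}=\lambda\log Z-\lambda\sum_{i\le k+1}\phi_i.
$$
This choice of $V_{k+2}$ is allowed because $\lambda\log Z\le t\le y_k$. The coordinates of $U$ remain independent under $\rho^*$, so $\int\phi_\ell\,d\rho^*=a_\ell$. Hence
$$\mathrm{KL}(\rho^*\|\rho_0)=x_0-\log Z\le D.$$

For every $\rho$, (A.1) gives $\mathcal F_\omega(\rho)\ge\lambda\,\mathrm{KL}(\rho\|\rho_0)+z_{k+2}(\rho)\ge0$. The middle expression vanishes at $\rho^*$. For $\ell\le k+1$, using $\sum_{i>\ell}a_i=x_\ell$,
$$
z_\ell(\rho^*)-z_{k+2}(\rho^*)=y_{\ell-1}-\frac{a_\ell}{\tau_\ell}+\lambda x_\ell-\lambda\log Z=-\eta-\lambda\log Z\le-\eta.
$$
The deletion property gives $\mathcal F_\omega(\rho^*)=0$, so $\rho^*$ is a minimizer. Every $V_\ell$ is at most $y_0$, so $\mathcal F_\omega(\rho_0)\le y_0+\eta/2\le\Delta$.

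Thus $\mathcal F_\omega\in\mathscr C(\lambda,D,\Delta)$ for all $\omega$. By Lemma A4, for some $\omega$ the error is at least $y_k-2t\ge\epsilon$ with probability at least $1-\alpha$. ∎

### C.5 Proof of Theorem 5

We apply Lemma A4 with $\lambda=0$. The variables $\omega_\ell$ are now candidate digits for the atoms of the minimizer. About $\sqrt{k\log k}$ of them share each digit position, which keeps the Lipschitz constant subexponential in $k$. The positive constants $C_1,C_2$ below depend only on $d$ and $\delta$.

**Step 1: the constants.** Put
$$
\sigma=\frac\delta{2k},\qquad a=\frac{\delta+2\sigma}{1-e^{-\gamma}}=d\gamma\Big(1+\frac1k\Big),\qquad y_\ell=e^{-\gamma\ell},\qquad\tau_\ell=\frac a{y_{\ell-1}},\qquad\eta=\frac\sigma{\tau_{k+1}}.
$$
Then $\tau_\ell(y_{\ell-1}-y_\ell)=\delta+2\sigma$, and $\eta\le\sigma/\tau_\ell$ for all $\ell\le k+1$. Since $a\ge\delta$ and $k\ge2$, we also have $\sigma/\tau_{k+1}\le y_k/4$. Next put
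$$
n=\big\lceil\sqrt{k\log k}\,\big\rceil,\qquad B=n(a+\sigma),\qquad\zeta=\frac\sigma{k(k+1)},\qquad M=\big\lceil3(e^B/\zeta)^{1/d}\big\rceil.
$$
We have $M\ge3$, because $e^B\ge\sigma\ge\zeta$. Since $n\le k$,

$$
\log M\le\gamma n+C_1\log k.\tag{C.6}
$$

Split $\{1,\dots,k+1\}$ into the blocks $I_j=\{\ell:\lceil\ell/n\rceil=j\}$, for $1\le j\le J:=\lceil(k+1)/n\rceil$. Each block is nonempty and has at most $n$ elements.

**Step 2: the functions $\phi_\ell$.** Let $\omega_\ell$ be uniform on $\{0,1/M,\dots,(M-1)/M\}^d$. Define
$$
\psi(u)=\Big(1-M\operatorname{dist}\big(u,\ \mathbb Z^d+[0,1/M]^d\big)\Big)_+,\qquad\phi_\ell(\theta)=B\,\psi(M^{j-1}\theta-\omega_\ell)\quad(\ell\in I_j).
$$
If $\psi(u)>0$, then every coordinate of $u$ lies in $\mathbb Z+(-1/M,2/M)$. For fixed $\theta$, at most $3^d$ values of $\omega_\ell$ therefore give $\phi_\ell(\theta)>0$. Hence
$$\mathbb E\,e^{\phi_\ell(\theta)}\le1+e^B(3/M)^d\le1+\zeta.$$

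**Step 3: the minimizer.** For fixed $\omega$, let $\rho^*$ be the law of
$$
\theta^*=\sum_{j=1}^JM^{-(j-1)}\omega_{\ell_j},
$$
where the indices $\ell_j$ are independent and uniform on $I_j$. Each coordinate of $\theta^*$ is a finite base-$M$ expansion. It follows that $\theta^*\in[0,1)^d$ and
$$M^{j-1}\theta^*-\omega_{\ell_j}\in\mathbb Z^d+[0,1/M]^d.$$
Thus $\phi_{\ell_j}(\theta^*)=B$ for every $j$. Each $\ell\in I_j$ is selected with probability at least $1/n$, so
$$
\int\phi_\ell\,d\rho^*\ge\frac Bn=a+\sigma,\qquad z_\ell(\rho^*)\le-\frac\sigma{\tau_\ell}\le-\eta\qquad(\ell\le k+1).
$$

Take $V_{k+2}(\theta)=y_k\min\{1,\operatorname{dist}(\theta,\operatorname{supp}\rho^*)\}$. Then $\mathcal F_\omega\ge z_{k+2}\ge0$, and the deletion property gives $\mathcal F_\omega(\rho^*)=0$. Every minimizer has $z_{k+2}=0$, and is therefore supported on the finite set $\operatorname{supp}\rho^*$.

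**Step 4: the Lipschitz constant.** For $\ell\in I_j$ we have $\ell-1\ge(j-1)n$. The function $\psi$ is $M$-Lipschitz and $\sigma\le a$, so (C.6) gives
$$
\operatorname{Lip}(V_\ell)\le\frac{BM^j}{\tau_\ell}\le2nM^je^{-\gamma n(j-1)}\le2n\,e^{\gamma n}k^{C_1J}=:L.
$$
Also $\operatorname{Lip}(V_{k+2})\le1\le L$. Each $z_\ell$, and hence $\mathcal F_\omega$, is therefore $L$-Lipschitz in $W_1$. The choice of $n$ gives $\log L\le C_2\sqrt{k\log k}$.

The number $L$ does not depend on $\omega$, so a local method for $\mathcal F_\omega/L$ defines a local method for $\mathcal F_\omega$. By Lemma A4, for some $\omega$ its error on $\mathcal F_\omega/L$ is at least $\tfrac34e^{-\gamma k}/L$ with probability at least $1-1/k$. Enlarging $C_2$ to absorb the factor $\tfrac34$ completes the proof. ∎

### C.6 Proof of Theorem 6

The functional $\rho\mapsto\mathcal F(\rho)-\int r_\ell\,d\rho$ satisfies (2). Apply Lemma A1 to it, and use $|\int r_\ell\,d(\rho_\ell^{\rm err}-\rho)|\le\operatorname{Osc}(r_\ell)$. This gives
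$$
\tau_\ell\big[\mathcal F(\rho_\ell^{\rm err})-\mathcal F(\rho)\big]+\delta_\ell+(1+\lambda\tau_\ell)\mathrm{KL}(\rho\|\rho_\ell^{\rm err})\le\mathrm{KL}(\rho\|\rho_{\ell-1}^{\rm err}).
$$
This inequality and its special case $\rho=\rho_{\ell-1}^{\rm err}$ yield (C.1). Part (1) follows from Lemma A2.

Under the hypothesis of part (2), (C.1) also holds with every $\delta_\ell$ replaced by $\delta$. This is the only property of the iterates used for the error bounds in Appendices C.2 and C.3. ∎

### C.7 Proofs of technical results

*Proof of Lemma A1.* The functional $\mathcal H=\tau\mathcal F+\mathrm{KL}(\cdot\|\mu)$ satisfies (2) with constant $1+\lambda\tau$, and it is finite at $\rho^+$ and $\rho$. Let $\rho^s=(1-s)\rho^++s\rho$. Then
$$
\mathcal H(\rho^+)\le\mathcal H(\rho^s)\le(1-s)\mathcal H(\rho^+)+s\mathcal H(\rho)-(1+\lambda\tau)\,s\,\mathrm{KL}(\rho\|\rho^s).
$$
Hence $(1+\lambda\tau)\mathrm{KL}(\rho\|\rho^s)\le\mathcal H(\rho)-\mathcal H(\rho^+)$. Let $s\to0$ and use the lower semicontinuity of KL. ∎

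*Proof of Lemma A3.* The function $v(r)=\inf\{\mathcal F(\rho):\mathrm{KL}(\rho\|\rho_{\ell-1})\le r\}$ is finite, convex and nonincreasing on $[0,\infty)$. It therefore has a subgradient $-g\le0$ at $\delta>0$. Whenever $r=\mathrm{KL}(\rho\|\rho_{\ell-1})$ is finite,
$$
\mathcal F(\rho)\ge v(r)\ge\mathcal F(\rho_\ell)-g(r-\delta).
$$
If $g=0$, this is (ii). If $g>0$, taking $\rho=\rho_\ell$ shows that the movement is at least $\delta$, and hence equal to $\delta$. The display then says that $\rho_\ell$ solves (1) with $\tau_\ell=1/g$.

For the last claim, suppose that $\ell\le k$ and $\mathrm{KL}(\rho\|\rho_{\ell-1})<\infty$. Since $\mathcal F(\rho_\ell)\ge\mathcal F(\rho_k)>\mathcal F(\rho)$, alternative (ii) fails. So (i) holds, and Lemma A1 gives $\mathrm{KL}(\rho\|\rho_\ell)<\infty$. The claim follows by induction. ∎

### C.8 Verification of Assumption 3

Let $\theta\sim\rho^*$. In cases (a), (b) and (d), we bound the divergence conditionally on $\theta$ and then use the convexity of KL.

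**(a)** Let $\rho^{(s)}$ be the law of $(1-s)\theta+s\theta'$, where $\theta'\sim\rho_0$ is independent of $\theta$. Given $\theta$, this point is uniform on a subset of $\Theta$ of relative volume $s^d$. The divergence is therefore at most $d\log(1/s)$. Also $W_1(\rho^{(s)},\rho^*)\le s\operatorname{diam}\Theta$.

**(b)** For $0<s\le1$,

$$
\mathrm{KL}\big(\mathcal N(\theta,s^2\beta^2I_d)\,\|\,\rho_0\big)=d\log\frac1s+\frac{d(s^2-1)}2+\frac{\|\theta\|^2}{2\beta^2}\le d\log\frac1s+\frac{\|\theta\|^2}{2\beta^2}.\tag{C.7}
$$

Take $\rho^{(s)}=\rho^**\mathcal N(0,s^2\beta^2I_d)$, for which $W_1(\rho^{(s)},\rho^*)\le s\beta\sqrt d$.

**(c)** Take $\rho^{(s)}=\nu\otimes\mathcal N(0,s^2\beta^2I_{d-d'})$. The divergence bound follows from the additivity of KL over products and from (C.7) in dimension $d-d'$. Also $W_1(\rho^{(s)},\rho^*)\le s\beta\sqrt{d-d'}$.

**(d)** The functional $\mathcal L_n$ is finite, convex and weakly continuous. Projecting $\theta$ onto the convex hull of the data decreases none of the values $p(X_i\mid\theta)$. By compactness, there is therefore a minimizer $\rho^*$ supported on this hull, where $\|\theta\|\le\max_i\|X_i\|$.

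Take $\rho^{(s)}=\rho^**\mathcal N(0,s\beta^2I_d)$. Inequality (C.7) with $\sqrt s$ in place of $s$ gives the stated $m$ and $b$. For $\xi\sim\mathcal N(0,s\beta^2I_d)$, Jensen's inequality gives
$$
\mathbb E\,p(X_i\mid\theta+\xi)\ge\exp\mathbb E\log p(X_i\mid\theta+\xi)=p(X_i\mid\theta)\,e^{-ds\beta^2/2}.
$$
Integrating against $\rho^*$ and taking logarithms yields $\mathcal L_n(\rho^{(s)})\le\mathcal L_n(\rho^*)+ds\beta^2/2$. ∎
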